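# Reactive nodes in multivariate Hawkes processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of deciding, from timestamps only, whether a node of a Hawkes network ever acts on its own initiative. For exponential kernels, we prove that the smallest baseline that can be told from zero in time $T$ need not be of order $T^{-1/2}$. It is of order $T^{-1/(1+\gamma)}$ whenever $\gamma<1$, where $\gamma$ is the mean number of cascades that reach the parents of the node during its memory time. Missing edges into the node can be resolved at faster rates as well. The maximum likelihood estimator attains all these rates at once, without knowing $\gamma$, and the likelihood ratio has a Poisson limit that depends on $\gamma$ only. An edge of weight $\delta$ hidden among $n$ candidates can be located in time $\delta^{-1-\gamma}\log n$, against $\delta^{-2}\log n$ at best for a positive baseline. Least squares does not resolve the baseline below $T^{-1/2}$, even with a convex penalization.

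## 1. Introduction

A multivariate Hawkes process (Hawkes, 1971) splits the activity of each node of a network into spontaneous events, produced at a baseline rate $\mu_j$, and reactions to earlier events. Some nodes, such as relays or automated accounts, only react. Bacry, Bompaire, Gaïffas and Muzy (2020) build this into their estimator by assuming that the vector $\mu$ is sparse. They minimize a least-squares functional over a dictionary of kernels, with $\ell_1$ weights of order $\sqrt{(\log d)/T}$ for $d$ nodes observed during a time $T$. In their simulations, little accuracy is lost relative to the likelihood. Their assumption raises a question that does not seem to have been studied: how small a baseline can be told from zero?

The existing theory suggests $T^{-1/2}$. This is the rate of the maximum likelihood estimator (Ogata, 1978; Clinet and Yoshida, 2017), and it remains so when some interactions vanish, in which case likelihood ratios converge to mixtures of $\chi^2$ laws (Lotz, 2024). Davis and Kresin (2026) compare estimating equations on the same scale. These results need a finite Fisher information, which is usually obtained by keeping the baselines positive. For large networks, see Hansen et al. (2015) on the Lasso, and Linkerhägner et al. (2026) on the logarithmic growth of the observation time with $d$.

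Other rates are known in neighbouring models, such as square-root diffusions that approach zero (Ben Alaya and Kebaier, 2012) and densities or Poisson intensities with a singularity (Ibragimov and Has'minskii, 1981; Dachian, 2011). Two works are closest to ours. Herrera-Marín (2026) shows that the information on the baseline diverges in a nearly unstable, heavy-tailed scaling limit of Hawkes processes, without deriving a limit experiment. Battey, McCullagh and Xiang (2024) study a vanishing weight in an i.i.d. mixture, and relate the probability that its estimate is zero to the sign of a stable law. We use their observation in Theorem 4.

In this paper we answer the question for every stable network with exponential kernels. The intensity of a reactive node spends a time of order $T\varepsilon^\gamma$ below the level $\varepsilon$, with an explicit exponent $\gamma$, see Theorem 1 in Section 3. A baseline $\varepsilon$ produces about $T\varepsilon^{1+\gamma}$ events during that time, which suggests the scale $T^{-1/(1+\gamma)}$. Theorems 2 and 3 prove that this is the exact scale when $\gamma<1$, give its analogue for missing edges, and show that maximum likelihood attains them. Theorem 4 gives the limit law, and Theorem 5 treats many candidate edges. Section 6 shows that least squares then loses a power of $T$.

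## 2. The multivariate Hawkes model and the likelihood functional

We observe counting processes $N_1,\dots,N_d$ on $[0,T]$, with no events before time $0$. Fix distinct, known decay rates $\alpha_1,\dots,\alpha_K>0$. Node $i$ has intensity
$$\lambda_i(t)=\mu_i+\sum_{l=1}^d\sum_{k=1}^K a_{i,l,k}H_{l,k}(t),\qquad H_{l,k}(t)=\int_{(0,t)}\alpha_ke^{-\alpha_k(t-s)}\,dN_l(s),$$
where all coefficients are nonnegative. Put $A_{i,l}=\sum_k a_{i,l,k}$, and draw an edge $l\to i$ when $A_{i,l}>0$. We assume that $A$ has spectral radius less than one. We also assume that every node can be reached from a node with a positive baseline, since the other nodes never fire.

Let $X(t)=(1,(H_{l,k}(t))_{l,k})\in\mathbb R_+^p$, with $p=1+Kd$. Its coordinates are indexed by $\beta=0$ and by the pairs $\beta=(l,k)$. Then $\lambda_i=\theta^i\cdot X$, where $\theta^i=(\mu_i,(a_{i,l,k})_{l,k})$.

Throughout, $j$ is a *reactive* node, meaning that $\mu_j=0$. We write $\theta=\theta^j$, $\lambda=\lambda_j$ and $dM=dN_j-\lambda\,dt$. We denote by $\mathbb P_\vartheta$ the law of the data when the row $\theta$ is replaced by $\vartheta\in\mathbb R_+^p$. Probabilities are under $\mathbb P_\theta$ unless stated otherwise, and $T\to\infty$ with the network fixed.

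The log-likelihood is a sum over rows, and the term of row $j$ is the concave function
$$\ell_T(\vartheta)=\int_0^T\log(\vartheta\cdot X)\,dN_j-\int_0^T\vartheta\cdot X\,dt .$$
The other rows therefore need not be known.

## 3. A power law for small intensities

### 3.1 Notations

A *cascade* $\kappa$ is an event at time $0$ together with all its descendants. Let $Q_i$ be its law when the first event is at node $i$, and let $\nu=\sum_i\mu_iQ_i$. The process is the superposition of cascades born at the points of a Poisson process of intensity $dt\,\nu(d\kappa)$ on $t>0$ (Hawkes and Oakes, 1974). Adding the cascades born at $t<0$ gives the stationary version $X^*(t)$. We write $X^*=X^*(0)$ and $\lambda^*=\theta\cdot X^*$.

The *memory* of $j$ for node $l$ is
$$m_l=\max\{1/\alpha_k: a_{j,l,k}>0\},$$
with $m_l=0$ if $l$ is not a parent of $j$. Let $m(\kappa)$ be the largest $m_l$ over the nodes visited by $\kappa$, and define
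$$\gamma=\int m(\kappa)\,\nu(d\kappa)\in(0,\infty).$$

This number is easy to compute. The probabilities $q_i(s)=Q_i(m(\kappa)\le s)$ solve
$$q_i(s)=\mathbf 1_{m_i\le s}\exp\Big(-\sum_lA_{l,i}\,(1-q_l(s))\Big),$$
and stability makes the solution in $[0,1]^d$ unique. Then $\gamma=\int_0^\infty\sum_i\mu_i(1-q_i(s))\,ds$. For instance, if $K=1$ and every node with a positive baseline is a parent of $j$, then $\gamma=\sum_i\mu_i/\alpha_1$.

### 3.2 The intensity near zero

**Theorem 1.** *There is $c_*\in(0,\infty)$ such that $\mathbb P(\lambda^*\le\varepsilon)\sim c_*\varepsilon^\gamma$ as $\varepsilon\to0$.*

The proof is in Section 8.2. When $j$ has a single Poisson parent and $K=1$, this is a classical property of shot noise (Gilbert and Pollak, 1960).

### 3.3 The resolution of each coefficient

For $x,y\ge0$ put $g(x,y)=y^2/(x+y)$, with $g(0,0)=0$. Up to constants, this is $(\sqrt{x+y}-\sqrt x)^2$. Define
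$$\Delta_\beta(\delta)=\mathbb E\,g(\lambda^*,\delta X^*_\beta).$$
The *resolution* $r_\beta=r_\beta(T)$ is the unique solution of $T\Delta_\beta(r_\beta)=1$.

As $\delta\downarrow0$, the ratio $\Delta_\beta(\delta)/\delta^2$ increases to the Fisher information $I_\beta=\mathbb E[(X^*_\beta)^2/\lambda^*]$. We call $\beta$ *regular* if $I_\beta<\infty$, which is the case whenever $\theta_\beta>0$. Regular coordinates have $r_\beta\asymp T^{-1/2}$, and the others have $r_\beta=o(T^{-1/2})$.

Put $\rho_0=0$ and $\rho_{(l,k)}=\alpha_km_l$. We call $(l,k)$ *exposed* if some path from a node with a positive baseline to $l$ uses only nodes $i$ with $m_i\le m_l$. This holds in particular if $\mu_l>0$. The coordinate $0$ is exposed by convention.

**Theorem 2.** *Let $\theta_\beta=0$. If $\gamma+2\rho_\beta>1$, then $\beta$ is regular. If $\beta$ is exposed, then*
$$r_\beta\asymp\begin{cases}T^{-(1-\rho_\beta)/(1+\gamma)}&\text{if }\gamma+2\rho_\beta<1,\\ (T\log T)^{-1/2}&\text{if }\gamma+2\rho_\beta=1.\end{cases}$$

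The proof is in Section 8.3. The resolution of the baseline is thus $T^{-1/(1+\gamma)}$, $(T\log T)^{-1/2}$ or $T^{-1/2}$, according as $\gamma<1$, $\gamma=1$ or $\gamma>1$. The same holds for an exposed coefficient of a node that is not a parent. The case $0<\rho_\beta<1$ concerns a slower time scale on an existing edge. The regime $\gamma<1$ is that of a node whose stimuli usually fade before the next cascade arrives. With one cascade every ten memory times, the baseline has resolution $T^{-10/11}$.

## 4. The procedure

For a set $J$ of coordinates, let $\hat\theta^J$ maximize $\ell_T$ over the nonnegative vectors supported in $J$. A maximizer exists once every node has fired. The maximum likelihood estimator $\hat\theta$ corresponds to taking all coordinates.

To test whether $j$ is reactive, we select its parents and fit again. Put
$$\hat J=\{0\}\cup\{\beta:\hat\theta_\beta>T^{-1/4}\},\qquad \check\mu=\hat\theta^{\hat J}_0,\qquad W=\ell_T(\hat\theta^{\hat J})-\ell_T(\hat\theta^{\hat J\setminus\{0\}}).$$
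Each fit is a convex program, and none of them uses $\gamma$.

## 5. Sharp rates and a Poisson limit

The next theorem shows that $r_\beta$ is the detection boundary of each coefficient, and that $\hat\theta$ attains it. We write $\mathbf 1_\beta$ for a vector of the canonical basis.

**Theorem 3.**

1. *For every $J\supset\operatorname{supp}\theta$ and every $\beta$, we have $\hat\theta^J_\beta-\theta_\beta=O_P(r_\beta)$.*
2. *Let $\delta_T\ge0$. The total variation distance between $\mathbb P_\theta$ and $\mathbb P_{\theta+\delta_T\mathbf 1_\beta}$ tends to $0$ if $\delta_T/r_\beta\to0$, and to $1$ if $\delta_T/r_\beta\to\infty$.*
3. *Let $\vartheta=\vartheta(T)\ge0$ satisfy $\vartheta_\beta-\theta_\beta=O(r_\beta)$ for regular or exposed $\beta$, and $\vartheta_\beta=\theta_\beta$ otherwise. Then $\mathbb P_\vartheta$ is contiguous to $\mathbb P_\theta$. In particular, $\hat\theta_\beta-\vartheta_\beta=O_P(r_\beta)$ under $\mathbb P_\vartheta$ for all $\beta$.*

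The proof is in Section 8.4. By point 3, the fast rates of Theorem 2 hold on a neighbourhood of zero, so they are not the pointwise superefficiency that thresholding produces.

Now let $\gamma<1$, and let $\Pi$ be a Poisson process on $(0,\infty)$ with intensity $\pi(dx)=\gamma x^\gamma dx$. For $u\ge0$, put $k_u(x)=u/x-\log(1+u/x)$ and
$$S=\lim_{R\to\infty}\int_0^R\frac{(\Pi-\pi)(dx)}x,\qquad \Lambda(u)=uS-\sum_{x\in\Pi}k_u(x).$$
The limit exists because $\int_1^\infty x^{-2}\pi(dx)<\infty$. Almost surely $\sum_{x\in\Pi}x^{-2}<\infty$ and $\sum_{x\in\Pi}x^{-1}=\infty$. Hence $\Lambda$ is finite, strictly concave, and has a unique maximizer on $[0,\infty)$.

**Theorem 4.** *Let $\gamma<1$ and $b=(c_*T)^{-1/(1+\gamma)}$. Then*
$$(\check\mu/b,\;W)\Longrightarrow(\operatorname{argmax}\Lambda,\;\max\Lambda),\qquad \mathbb P_\theta(\check\mu=0)\to\frac1{1+\gamma}.$$
*If instead $\mu_j=vb$ for a fixed $v>0$, the convergence in law holds with the law of $\Lambda$ reweighted by $e^{\Lambda(v)}$.*

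The proof is in Section 8.5. The limit depends on the network only through $\gamma$. It differs from the usual boundary law, an equal mixture of $0$ and $\chi^2_1$ for $2W$, since its atom at zero exceeds $1/2$.

Finally, we let the dimension grow. Add to the network $n$ nodes that are independent Poisson processes of rate one. One of them excites $j$ through the kernel $\delta\alpha_1e^{-\alpha_1t}$. Its identity is the only unknown.

**Theorem 5.** *Let $\gamma<1$, $n\to\infty$, $T\to\infty$ and $\delta\to0$. There is a constant $C$, depending only on the original network, such that the following holds. If $T\delta^{1+\gamma}\ge C\log n$, the candidate with the largest likelihood is the right one with probability tending to one. If $T\delta^{1+\gamma}=o(\log n)$, the success probability of any rule, averaged over the $n$ possibilities, tends to zero.*

The proof is in Section 8.6. The weakest edge that can be located thus has weight $((\log n)/T)^{1/(1+\gamma)}$. If $\mu_j$ were a positive constant, each alternative would have Kullback–Leibler divergence $O(T\delta^2)$ from the network without the edge. Fano's inequality would then require $\delta\gtrsim\sqrt{(\log n)/T}$.

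## 6. The price of least squares

Write $\Theta=(\theta^1,\dots,\theta^d)$. The functional of Bacry et al. (2020) is
$$R_T(\vartheta^1,\dots,\vartheta^d)=\frac1T\sum_i\Big(\int_0^T(\vartheta^i\cdot X)^2dt-2\int_0^T\vartheta^i\cdot X\,dN_i\Big).$$
Let $\tilde\Theta$ minimize $R_T+\mathrm{pen}_T$ over nonnegative parameters, where the $\mathrm{pen}_T$ are deterministic continuous convex functions. Let $\tilde\mu_j$ be the resulting estimate of $\mu_j$.

**Proposition 6.** *Without penalization, $\sqrt T\tilde\mu_j$ does not tend to $0$ in probability when $\mu_j=0$. With penalization, suppose that $\tilde\Theta\to\Theta$ and $\sqrt T\tilde\mu_j\to0$ in probability when $\mu_j=0$. Then, for every $v>0$, we also have $\sqrt T\tilde\mu_j\to0$ in probability when $\mu_j=v/\sqrt T$.*

The proof is in Section 8.7. It also covers a data-driven penalty that, under both laws, differs from $\mathrm{pen}_T$ by a function with Lipschitz constant $o_P(T^{-1/2})$.

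A penalty can therefore beat $T^{-1/2}$ at zero only by erasing baselines of order $T^{-1/2}$. When $\gamma<1$, these exceed the detection boundary by the factor $T^{(1-\gamma)/(2+2\gamma)}$.

## 7. Conclusion

A vanishing baseline changes the rate at which a Hawkes network can be learned. The change is governed by one explicit number $\gamma$, with a transition at $\gamma=1$. The additional information lies in the quiet periods, which the likelihood weights heavily and least squares does not.

Two questions remain open. For coefficients that are neither regular nor exposed, Theorem 3 identifies the rate as $r_\beta$, but we have not computed its exponent. Also, the dimension grows only in Theorem 5, where the original network is known. Uniform results over large sparse networks would need further work.

## 8. Proofs

Below, $c$ and $C$ are positive constants that do not depend on $T$, and $|\cdot|$ is the maximum norm. Time integrals without limits are over $[0,T]$.

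### 8.1 Preliminaries

Let $Z$ and $D$ be the size and the duration of a cascade. The variable $Z$ is the total progeny of a subcritical branching process with Poisson offspring, so it has all moments. For small $c$, the matrix $(\sum_ka_{i,l,k}\alpha_k/(\alpha_k-c))_{i,l}$ still has spectral radius less than one. The sum of $e^{cs}$ over the event times $s$ of a cascade then has a finite mean, so $\mathbb Ee^{cD}<\infty$.

Let $x^\kappa(t)$ be the contribution to $X$ of a cascade of age $t$. It satisfies $|x^\kappa(t)|\le CZe^{-c(t-D)_+}$. By Campbell's formula, the $q$-th cumulant of each coordinate of $X^*(t)-X(t)$ is at most $\int_t^\infty\!\int|x^\kappa(s)|^q\,\nu(d\kappa)\,ds$. Hence $X^*$ has all moments and
$$0\le X(t)\le X^*(t),\qquad \|X^*(t)-X(t)\|_{L^q}\le C_qe^{-c_qt}.\tag{1}$$

Since $X(t)$ is independent of $X^*(0)$, any Lipschitz or polynomial $f$ satisfies
$$|\mathrm{Cov}(f(X^*(0)),f(X^*(t)))|\le\|f(X^*)\|_{L^2}\,\|f(X^*(t))-f(X(t))\|_{L^2}\le Ce^{-ct}.\tag{2}$$
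For such a fixed $f$, (1) and (2) give
$$\frac1T\int f(X)\,dt=\mathbb Ef(X^*)+O_P(T^{-1/2}).\tag{3}$$

The matrix $G=\mathbb E[X^*X^{*\top}]$ is positive definite. Indeed, suppose that $v\cdot X^*=0$ almost surely. By left continuity, $v\cdot X^*(t)=0$ for all $t$. Between events this function is a combination of $1$ and the distinct exponentials $e^{-\alpha_kt}$. So $v_0=0$, and $\sum_lv_{(l,k)}X^*_{(l,k)}$ vanishes identically for each $k$. Its jump at an event of node $l$ shows that $v_{(l,k)}=0$.

The next lemma allows averaging over rare states.

**Lemma 7.** *Suppose that the functions $f_T$ have bounded Lipschitz constants, that $|f_T(x)|\le CT^{-1/2}(1+|x|)$, and that $T\,\mathbb E|f_T(X^*)|\le C$. Then $\int f_T(X)\,dt-T\,\mathbb Ef_T(X^*)\to0$ in $L^1$.*

*Proof.* By (1), $\mathbb E|f_T(X(t))-f_T(X^*(t))|\le C\min(T^{-1/2},e^{-ct})$. The integral of this bound tends to zero, so we may replace $X$ by its stationary version. By Cauchy–Schwarz,
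$$\mathbb Ef_T(X^*)^2\le(\mathbb E|f_T(X^*)|)^{1/2}(\mathbb E|f_T(X^*)|^3)^{1/2}\le CT^{-5/4}.$$
With (2), the covariance at lag $t$ is at most $C\min(T^{-5/4},e^{-ct})$ in absolute value. The variance of the integral is therefore $O(T^{-1/4}\log T)$. ∎

The function $g$ is $1$-Lipschitz in each variable, nonincreasing in $x$ and increasing in $y$. For $R\ge1$, it satisfies
$$\tfrac14g(x,y)\le(\sqrt{x+y}-\sqrt x)^2\le g(x,y)\le y,$$
$$Rg(x,y)\le g(x,Ry)\le R^2g(x,y),\qquad g\Big(x,\sum_\beta y_\beta\Big)\le p\sum_\beta g(x,y_\beta).\tag{4}$$
Since $r_\beta=O(T^{-1/2})$, Lemma 7 gives, for each fixed $s>0$,
$$\int g(\lambda,sr_\beta X_\beta)\,dt-T\Delta_\beta(sr_\beta)\to0\quad\text{in }L^1.\tag{5}$$

### 8.2 Proof of Theorem 1

Put $y^\kappa=\theta\cdot x^\kappa$. The exponential formula for Poisson processes gives
$$\Phi_0(u):=\mathbb Ee^{-u\lambda^*}=\exp\Big(-\int F_\kappa(u)\,\nu(d\kappa)\Big),\qquad F_\kappa(u)=\int_0^\infty(1-e^{-uy^\kappa(t)})\,dt.$$
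If $m(\kappa)=0$, then $F_\kappa=0$. Otherwise write $m=m(\kappa)$. For $t>D$, the function $y^\kappa$ is a positive combination of exponentials whose slowest rate is $1/m$. Thus
$$ce^{-t/m}\le y^\kappa(t)\le CZe^{-(t-D)/m}\qquad(t>D),\tag{6}$$
and $e^{t/m}y^\kappa(t)$ tends to some $B_\kappa\in(0,\infty)$.

As $u\to\infty$, the part of $F_\kappa(u)$ over $[0,D]$ converges by monotonicity. In the other part, substitute $t=m\log u+s$. For large $u$ it equals
$$m\log u-D+\int_{D-m\log u}^\infty\big(1-e^{-uy^\kappa(m\log u+s)}-\mathbf 1_{s<0}\big)\,ds.$$
The integrand converges to $1-\exp(-B_\kappa e^{-s/m})-\mathbf 1_{s<0}$, and (6) provides an integrable bound. Hence $F_\kappa(u)-m\log u$ has a finite limit.

Integrating the two bounds in (6) also gives $|F_\kappa(u)-m\log u|\le C(1+D+\log Z)$ for $u\ge1$. This bound is $\nu$-integrable. By dominated convergence, $u^\gamma\Phi_0(u)$ tends to some $c'\in(0,\infty)$. Karamata's Tauberian theorem then yields $\mathbb P(\lambda^*\le\varepsilon)\sim c'\varepsilon^\gamma/\Gamma(1+\gamma)$. ∎

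### 8.3 Proof of Theorem 2

Write $\rho=\rho_\beta$, $Y=X^*_\beta$ and $\Phi_q(u)=\mathbb E[Y^qe^{-u\lambda^*}]$. We first prove that
$$\Phi_q(u)\le C(1+u)^{-\gamma-q\rho}\quad(q=1,2,3),\qquad \Phi_2(u)\ge c(1+u)^{-\gamma-2\rho}\quad\text{if $\beta$ is exposed}.\tag{7}$$

For $\beta=0$ this follows from Section 8.2. Let $\beta=(l,k)$. Under the probability with density $e^{-u\lambda^*}/\Phi_0(u)$, the ages and shapes of past cascades form a Poisson process of intensity $e^{-uy^\kappa(t)}dt\,\nu(d\kappa)$. The cumulants of $Y$ under this probability are
$$\Psi_q(u)=\iint x^\kappa_\beta(t)^qe^{-uy^\kappa(t)}\,dt\,\nu(d\kappa).$$
The $q$-th moment is a sum of products of cumulants of total order $q$. It therefore suffices to show that $\Psi_q(u)\le C(1+u)^{-q\rho}$, with the reverse inequality for $q=2$ when $\beta$ is exposed.

*Upper bound.* We have $\Psi_q(u)\le\Psi_q(0)<\infty$, which settles the case $\rho=0$. If $\rho>0$, let $z(t)=\sum e^{-(t-s)/m_l}$, where the sum is over the events $s<t$ of $\kappa$ at node $l$. Then $y^\kappa\ge cz$ and $x^\kappa_\beta\le\alpha_kZz^\rho$. On each of the at most $Z$ intervals that follow these events, $dt=-m_l\,dz/z$. Therefore
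$$\int_0^\infty(x^\kappa_\beta)^qe^{-uy^\kappa}dt\le CZ^{q+1}\int_0^\infty z^{q\rho-1}e^{-cuz}dz\le CZ^{q+1}u^{-q\rho}.$$

*Lower bound.* With positive $\nu$-measure, a cascade lasts at most one unit of time and consists of one event at each node of the path that makes $\beta$ exposed. For such a cascade and $t>1$, we have $x^\kappa_\beta(t)\ge ce^{-\alpha_kt}$ and $y^\kappa(t)\le Ce^{-t/m_l}$, with $y^\kappa=0$ if $m_l=0$. Integrating over $t>1+m_l\log(1+u)$ gives $\Psi_2(u)\ge c(1+u)^{-2\rho}$. This proves (7).

Since $I_\beta=\int_0^\infty\Phi_2(u)\,du$, the coordinate $\beta$ is regular when $\gamma+2\rho>1$.

Now let $\beta$ be exposed with $\gamma+2\rho\le1$. For $\delta\le1$ put $U=\delta^{-1/(1-\rho)}$. On $\{\lambda^*\le1/U\}$ we use $g(\lambda^*,\delta Y)\le\delta Y$. On the complement we use $1/\lambda^*\le2\int_0^Ue^{-u\lambda^*}du$. By (7),
$$\Delta_\beta(\delta)\le3\delta\,\Phi_1(U)+2\delta^2\int_0^U\Phi_2(u)\,du\le C\delta^2\int_0^U(1+u)^{-\gamma-2\rho}du.$$
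In the other direction, Jensen's inequality gives
$$\Delta_\beta(\delta)=\delta^2\int_0^\infty\mathbb E\big[Y^2e^{-u\lambda^*}e^{-u\delta Y}\big]du\ge\delta^2\int_0^U\Phi_2(u)\,e^{-u\delta\Phi_3(u)/\Phi_2(u)}du.$$
By (7), $u\delta\Phi_3(u)/\Phi_2(u)\le C\delta U^{1-\rho}=C$ on $[0,U]$, so the two bounds have the same order. Thus, as $\delta\to0$,
$$\Delta_\beta(\delta)\asymp\delta^{(1+\gamma)/(1-\rho)}\ \text{ if }\gamma+2\rho<1,\qquad \Delta_\beta(\delta)\asymp\delta^2\log(1/\delta)\ \text{ if }\gamma+2\rho=1.\tag{8}$$
Solving $T\Delta_\beta(r_\beta)=1$ concludes the proof. ∎

### 8.4 Proof of Theorem 3

We follow the Hellinger approach to likelihood rates, see Ibragimov and Has'minskii (1981) and, for counting processes, van de Geer (1995).

Let $\mathcal D_T$ be the convex set of vectors $h$ supported in $J$ such that $\vartheta(h)=(\theta_\beta+r_\beta h_\beta)_\beta\ge0$. For points 2 and 3, $J$ is the set of all coordinates. Put $y_h=\sum_\beta r_\beta h_\beta X_\beta$ and
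$$L(h)=\ell_T(\vartheta(h))-\ell_T(\theta),\qquad \mathcal H(h)=\int\big(\sqrt{\lambda+y_h}-\sqrt\lambda\big)^2dt.$$
The function $L$ is concave, $\mathcal H$ is convex, and both vanish at $0$. The variable $e^{L(h)}$ is the density of the absolutely continuous part of $\mathbb P_{\vartheta(h)}$ with respect to $\mathbb P_\theta$. Negative entries of $h$ occur only where $\theta_\beta>0$. Hence $y_h\ge-\lambda/2$ for bounded $h$ and large $T$.

*Step 1: two bounds on $L$.* The variable $\exp((L(h)+\mathcal H(h))/2)$ is the value at $T$ of the stochastic exponential of $\int\mathbf 1_{\lambda>0}(\sqrt{1+y_h/\lambda}-1)\,dM$. This is a nonnegative supermartingale started at one, so
$$\mathbb P\big(L(h)+\mathcal H(h)\ge2x\big)\le e^{-x}.\tag{9}$$
The same argument applies to any true intensity and any competing one.

Next, with the logarithms set to $0$ where $\lambda=0$,
$$L(h)=\int\log(1+y_h/\lambda)\,dM-\int\big(y_h-\lambda\log(1+y_h/\lambda)\big)\,dt.$$
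For $z\ge-1/2$, both $\log^2(1+z)$ and $z-\log(1+z)$ lie between $0$ and $Cz^2/(1+|z|)$. The martingale isometry therefore gives, for bounded $h$,
$$\mathbb E|L(h)|\le C(\sqrt\eta+\eta),\qquad \eta=\mathbb E\int g(\lambda,|y_h|)\,dt\le C(|h|+|h|^2),\tag{10}$$
where the last inequality follows from (4) and (5).

*Step 2: separation.* We claim that, with probability tending to one,
$$\mathcal H(h)\ge c|h|\quad\text{for all }h\in\mathcal D_T\text{ with }|h|\ge1.\tag{11}$$
By convexity we may assume $|h|=1$. Write $h=h'+h''$, where $h'$ carries the regular coordinates. Then $h''\ge0$.

Choose a compactly supported Lipschitz function $\chi$ with $0\le\chi\le1$ such that $\mathbb E[\chi(X^*)X^*X^{*\top}]$ is positive definite. Where $\chi(X)>0$, both intensities are bounded, so the integrand of $\mathcal H(h)$ is at least $cy_h^2$. By (3), with probability tending to one and for all such $h$,
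$$\mathcal H(h)\ge cT\sum_\beta r_\beta^2h_\beta^2\ge c|h'|^2.\tag{12}$$

Also, $(\sqrt{\lambda+y_h}-\sqrt{\lambda+y_{h''}})^2\le2g(\lambda,|y_{h'}|)$, because $y_{h''}\ge0$ and $y_{h'}\ge-\lambda/2$. The triangle inequality in $L^2[0,T]$, with (4) and (5), gives
$$\mathcal H(h)^{1/2}\ge\mathcal H(h'')^{1/2}-C|h'|^{1/2},\tag{13}$$
again uniformly and with probability tending to one.

If $|h'|<1$, then $h''_\beta=1$ for some $\beta$. In that case $\mathcal H(h'')\ge\frac14\int g(\lambda,r_\beta X_\beta)\,dt$, which tends to $1/4$ by (5). Using (13) when $|h'|$ is below a small constant, and (12) otherwise, proves (11).

*Step 3: point 1.* Fix $\epsilon>0$. By (10), there is $B>0$ such that, with probability at least $1-\epsilon$, we have $L\ge-B$ at the vertices of $[0,1]^J$. By concavity the same bound holds on the whole cube.

A maximizer $\hat h$ satisfies $L(\hat h)\ge0$. Concavity then gives $L\ge-B$ on $\hat h/2+[0,1/2]^J$. This set lies in $\mathcal D_T$ and contains a point $z$ of the lattice $(\mathbb Z/2)^J$. If $|\hat h|\ge2R+1$ with $R\ge1$, then $|z|\ge R$, and (11) gives $L(z)+\mathcal H(z)\ge c|z|-B$. By (9) and a union bound,
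$$\limsup_T\mathbb P(|\hat h|\ge2R+1)\le\epsilon+\sum_{z\in(\mathbb Z/2)^J,\ |z|\ge R}e^{(B-c|z|)/2}.$$
The sum tends to zero as $R\to\infty$, so $\hat h$ is tight.

*Step 4: point 2.* Take $h=(\delta_T/r_\beta)\mathbf 1_\beta$. The total variation distance is $\mathbb E(1-e^{L(h)})_+$. If $h\to0$, then $L(h)\to0$ in probability by (10). If $|h|\to\infty$, then $L(h)\to-\infty$ in probability by (9) and (11).

*Step 5: point 3.* Write $\vartheta=\vartheta(h)$ with $h$ bounded. For $R\ge1$, put $\bar y=y_h\mathbf 1_{y_h\le R\lambda}$. With the convention $0/0=0$,
$$\bar y^2/\lambda\le(R+1)\,g(\lambda,|y_h|),\qquad 0\le y_h-\bar y\le2R\,g(\lambda,|y_h|/R).$$

For each coordinate involved, $\limsup_TRT\Delta_\beta(r_\beta/R)$ tends to $0$ as $R\to\infty$. This follows from $I_\beta<\infty$ or from (8). By (4) and (5), there are constants $B_R$ and $\epsilon_R$, with $\epsilon_R\to0$, such that with probability tending to one
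$$\int\bar y^2/\lambda\,dt<B_R,\qquad \int(y_h-\bar y)\,dt\le\epsilon_R.$$

Let $\mathcal E$ be the terminal value of the stochastic exponential of $\int(\bar y/\lambda)\,dM$, stopped when $\int_0^t\bar y^2/\lambda\,ds$ reaches $B_R$. Then $\mathbb E\mathcal E=1$ and $\mathbb E\mathcal E^2\le e^{B_R}$. On the event above, $e^{L(h)}\ge e^{-\epsilon_R}\mathcal E$.

By Cauchy–Schwarz, any events $\Omega_T$ with $\mathbb P_\theta(\Omega_T)\to1$ therefore satisfy $\liminf\mathbb P_\vartheta(\Omega_T)\ge e^{-\epsilon_R}$. Letting $R\to\infty$ proves contiguity. ∎

### 8.5 Proof of Theorem 4

By Theorem 3, $\hat J=\{0\}\cup\operatorname{supp}\theta$ with probability tending to one. Note that $b\asymp r_0$ and $b\sqrt T\to0$. Let $t_i$ be the events of node $j$, and put $\xi_i=\lambda(t_i)/b$. Then
$$\Lambda_T(u):=\ell_T(\theta+ub\mathbf 1_0)-\ell_T(\theta)=uS_T-\sum_ik_u(\xi_i),\qquad S_T=\sum_i\frac1{\xi_i}-Tb.$$

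*Step 1: the occupation measure.* Define a random measure $\omega_T$ on $[0,\infty)$ by $\int\varphi\,d\omega_T=b\int\varphi(\lambda/b)\,dt$. We claim that, for every continuous $\varphi$ with $(1+x)\varphi(x)$ bounded,
$$\int\varphi\,d\omega_T\to\int_0^\infty\varphi(x)\,\gamma x^{\gamma-1}dx\quad\text{in probability}.\tag{14}$$

By Theorem 1, $Tb\,\mathbb P(\lambda^*\le bx)$ converges to $x^\gamma$ and is at most $Cx^\gamma$. Since $\gamma<1$, it follows that $Tb\,\mathbb E\varphi(\lambda^*/b)$ converges to the right side of (14). If $(1+x)\varphi(x)$ is also Lipschitz, Lemma 7 applied to $f_T(x)=b\varphi(\theta\cdot x/b)$ proves (14). The finite measures $(1+x)^{-1}\omega_T(dx)$ thus converge weakly in probability, which gives the general case. In particular $\omega_T(\{0\})\to0$.

*Step 2: convergence of $\Lambda_T$.* Let $f$ be a real linear combination of $1/x$ and finitely many functions $k_u$. Put
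$$Y_t=\int_0^t\mathbf 1_{\lambda>0}\,f(\lambda/b)\,dM,\qquad \psi_t=\int_0^t\mathbf 1_{\lambda>0}\,(e^{\mathrm if}-1-\mathrm if)(\lambda/b)\,\lambda\,ds.$$
Then $\exp(\mathrm iY_t-\psi_t)$ is a local martingale. The function $x(e^{\mathrm if}-1-\mathrm if)(x)$ extends continuously to $0$ and is $O(1/x)$ at infinity. By (14), $\psi_T$ converges in probability to $\psi=\int(e^{\mathrm if}-1-\mathrm if)\,d\pi$.

The process $\operatorname{Re}\psi_t$ is continuous and nonincreasing. Stop it when it reaches $\operatorname{Re}\psi-1$. The stopped local martingale is bounded, and the probability of stopping before $T$ tends to zero. Hence $\mathbb Ee^{\mathrm iY_T}\to e^\psi$, which is the characteristic function of $\int f\,d(\Pi-\pi)$ at $1$.

The compensator of $\sum_i1/\xi_i$ is $Tb-\omega_T(\{0\})$. The compensator of $\sum_ik_u(\xi_i)$ converges to $\int k_u\,d\pi$ by (14). Thus the finite-dimensional laws of $(S_T,\Lambda_T)$ converge to those of $(S,\Lambda)$. The functions $\Lambda_T$ are concave, and their slopes $S_T$ at zero are tight. Their Lipschitz constants on each compact interval are therefore tight, and the convergence in law holds for the locally uniform topology on $[0,\infty)$.

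*Step 3: the other coefficients.* For $w$ supported in $\operatorname{supp}\theta$, put
$$L(w,u)=\ell_T(\theta+T^{-1/2}w+ub\mathbf 1_0)-\ell_T(\theta).$$
The numbers $\eta_i=T^{-1/2}w\cdot X(t_i)/\lambda(t_i)$ satisfy $|\eta_i|\le C|w|T^{-1/2}$, and
$$L(w,u)-L(w,0)=\sum_i\log\Big(1+\frac u{\xi_i(1+\eta_i)}\Big)-uTb.$$
Uniformly for bounded $(w,u)$, this differs from $\Lambda_T(u)$ by at most $CT^{-1/2}\sum_i1/\xi_i$. Its slope at $u=0$ differs from $S_T$ by at most the same amount. This error has mean at most $Cb\sqrt T$, which tends to zero.

Let $(\hat w,\hat u)$ maximize $L$, so that $\hat u=\check\mu/b$, and let $\hat w_0$ maximize $L(\cdot,0)$. These variables are tight by Theorem 3. We have $W=L(\hat w,\hat u)-L(\hat w_0,0)$. Since $L(\hat w,\hat u)\ge L(\hat w_0,u)$ and $L(\hat w_0,0)\ge L(\hat w,0)$, we get, for every $R$,
$$\max_{[0,R]}\Lambda_T-o_P(1)\le W\le\Lambda_T(\hat u)+o_P(1).$$
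Any subsequential limit $(\Lambda,u_\infty,W_\infty)$ of $(\Lambda_T,\hat u,W)$ thus satisfies $\max\Lambda\le W_\infty\le\Lambda(u_\infty)$. This proves the convergence in law. The statement for $\mu_j=vb$ follows from contiguity and Le Cam's third lemma.

By concavity, $\hat u=0$ if $\partial_uL(\hat w_0,0)<0$, and $\hat u>0$ if this derivative is positive. The derivative equals $S_T+o_P(1)$. The limit $S$ is centered, with Lévy measure $\gamma z^{-2-\gamma}dz$ on $(0,\infty)$. A centered stable variable of index $a\in(1,2)$ without negative jumps has a density and is negative with probability $1/a$ (Bertoin, 1996, Chapter VIII). Taking $a=1+\gamma$ concludes the proof. ∎

### 8.6 Proof of Theorem 5

For each candidate $l$, put $V_l(t)=\int_{(0,t)}\alpha_1e^{-\alpha_1(t-s)}dN_l(s)$. Suppose that $l$ is the right one. The data then consist of the original cascades, the Poisson nodes, and additional cascades of law $Q_j$ born at rate $\delta V_l$. The intensity of $j$ is $\lambda^0+\lambda^1+\delta V_l$, where $\lambda^0$ and $\lambda^1$ come from the original and the additional cascades. The process $\lambda^0$ is independent of $(\lambda^1,V_l)$. The other $V_{l'}$ are independent of all three.

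*Lower bound.* Compare with the model that has no new edge and has $\mu_j=\delta$. We use $x\log(x/y)-x+y\le(x-y)^2/y$, then (1) and (8). The Kullback–Leibler divergence from that model is at most
$$\mathbb E\int\frac{\delta^2(V_l-1)^2}{\lambda^0+\delta}\,dt\le C\,\mathbb E\int g(\lambda^0,\delta)\,dt\le C(1+T\delta^{1+\gamma}).$$
By Fano's inequality, the average success probability is at most $C(1+T\delta^{1+\gamma})/\log n$.

*Upper bound.* We use the following inequality of Wu (2000). Let $F$ be a functional of a Poisson process of rate one. Suppose that adding a point at $s$ changes $F$ by at most $\phi(s)\le1$, where $\phi$ is deterministic and $\int\phi^2\le v$. Then
$$\mathbb P(|F-\mathbb EF|\ge x)\le2\exp\Big(-\frac x2\log\Big(1+\frac xv\Big)\Big).$$

For a fixed set $U\subset[1,T]$ of Lebesgue measure $|U|$, apply this to $\int_U\min(1,(V_l-2)_+)\,dt$ and to $\int_U(1-V_l)_+\,dt$. Both means are at least $c|U|$. We can take $\phi(s)=\int_U\alpha_1e^{-\alpha_1(t-s)}\mathbf 1_{t>s}\,dt$ and $v=|U|$. Hence, with probability at least $1-4e^{-c|U|}$,
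$$|U\cap\{V_l\ge2\}|\ge c|U|\quad\text{and}\quad|U\cap\{V_l\le1\}|\ge c|U|.\tag{15}$$
The same holds for every other candidate.

Since $T\delta^{1+\gamma}\ge1$ and $\gamma<1$, we have $T\delta^\gamma\ge\sqrt T$. Lemma 7 therefore applies to $f_T(x)=(1-\theta\cdot x/\delta)_+/(T\delta^\gamma)$. With Theorem 1, it shows that $U_0=\{t\in[1,T]:\lambda^0\le\delta\}$ has measure at least $cT\delta^\gamma$, with probability tending to one.

By (6),
$$\mathbb P(\lambda^1(t)>\delta)\le\delta\iint\min(1,y^\kappa(s)/\delta)\,ds\,Q_j(d\kappa)\le C\delta\log(1/\delta).$$
Condition on $U_0$ and apply (15) and Markov's inequality. The set $U_1=U_0\cap\{V_l\ge2,\ \lambda^1\le\delta\}$ then has measure at least $cT\delta^\gamma$, with probability tending to one.

Now condition on $U_1$ and apply (15) to each $l'\ne l$. Since $T\delta^\gamma/\log n\to\infty$, all the sets $U_1\cap\{V_{l'}\le1\}$ have measure at least $cT\delta^\gamma$, with probability tending to one. On such a set, the square roots of the intensities under $l$ and $l'$ differ by at least $(2-\sqrt3)\sqrt\delta$. Their Hellinger integral is thus at least $cT\delta^{1+\gamma}$. By (9) and a union bound, the error probability is at most $o(1)+n\exp(-cT\delta^{1+\gamma}/2)$. ∎

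### 8.7 Proof of Proposition 6

Put $G_T=T^{-1}\int XX^\top dt$ and $\zeta^i=T^{-1/2}\int X\,(dN_i-\theta^i\cdot X\,dt)$. Then $\sqrt T(\tilde\Theta-\Theta)=w_T(\zeta,G_T)$, where $w_T(z,\Sigma)$ minimizes
$$\sum_i\big(w^{i\top}\Sigma w^i-2w^i\cdot z^i\big)+T\,\mathrm{pen}_T(\Theta+w/\sqrt T)$$
subject to $\Theta+w/\sqrt T\ge0$.

Let $\mu_j=0$. By (3), $G_T=G+O_P(T^{-1/2})$. By the martingale central limit theorem, the $\zeta^i$ converge jointly to independent Gaussian vectors with covariances $\mathbb E[(\theta^i\cdot X^*)X^*X^{*\top}]$. These are nondegenerate, because $\theta^i\cdot X^*>0$ almost surely, by Theorem 1 for reactive nodes. Without penalization, $w_T^i=G_T^{-1}\zeta^i$ whenever all these vectors have positive entries. All entries exceed one with positive limiting probability, which proves the first claim.

For $\Sigma$ and $\Sigma'$ near $G$, the monotonicity of subdifferentials gives
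$$|w_T(z,\Sigma)-w_T(z',\Sigma')|\le C\big(|z-z'|+|\Sigma-\Sigma'|\,|w_T(z,\Sigma)|\big).\tag{16}$$
By consistency and (16), we have $w_T(\zeta,G_T)=w_T(\zeta,G)+o_P(1)$ and $w_T(0,G)=o(\sqrt T)$.

Let $f_T(z)$ be the coordinate of $w_T(z,G)$ that corresponds to $\mu_j$. These deterministic functions are uniformly Lipschitz, and $f_T(\zeta)\to0$ in probability. The limit law of $\zeta$ charges every ball, so $f_T\to0$ uniformly on compact sets.

Now let $\mu_j=v/\sqrt T$. This adds independent cascades to the process. Their contribution to $X(t)$ has first and second moments $O(T^{-1/2})$, so we still have $G_T=G+O_P(T^{-1/2})$. The vector $\zeta$ is tight, since it is a martingale term bounded in $L^2$ plus, in row $j$, the term $vT^{-1}\int X\,dt$. By (16), $\sqrt T\tilde\mu_j=f_T(\zeta)+o_P(1)$, which tends to zero in probability.

Finally, by strong convexity, changing the penalty by a function with Lipschitz constant $o_P(T^{-1/2})$ moves the minimizer $w$ by $o_P(1)$. ∎
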